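# Sample size requirements for scalar, diagonal and unconstrained variable bandwidth matrices in kernel density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $d$-variate normal kernel density estimator in which each observation has its own bandwidth matrix. We ask how many observations it needs, at the most favourable square integrable density, to reach a fixed relative mean integrated squared error. As $d\to\infty$ the answer is $\{\Theta(d)\}^{d/2}$ for scalar matrices, $e^{\Theta(d)}$ for diagonal matrices and $\Theta(\sqrt d)$ for unconstrained matrices. For block diagonal matrices with blocks of size $b$, its logarithm is of order $(d/b)\log(2b)$. The coordinate system is fixed in advance. Otherwise the lower bounds allow the matrices to depend arbitrarily on the data and the target. The scalar bound extends to nearest neighbour estimators. The scalar, diagonal and unconstrained orders are all attained at the standard normal density.

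*AMS subject classifications:* 62G07; 62G20; 42B25

*Keywords:* Curse of dimensionality; Maximal inequality; MISE; Nearest neighbour; Orientation; Variable kernel

## 1. Introduction

A multivariate kernel density estimator can smooth by one amount in all directions, by a separate amount along each axis, or with a freely oriented kernel. These options correspond to scalar, diagonal and full bandwidth matrices. Wand and Jones [19] showed that the choice can matter greatly in two dimensions, and Duong and Hazelton [10] obtained convergence rates for selectors of full matrices. The latter authors ended by questioning whether the extra parameters are worthwhile beyond three or four dimensions, where the curse of dimensionality threatens kernel methods in any case.

For a single bandwidth matrix the curse is well documented. Sample sizes for normal targets were computed by Epanechnikov [11], Silverman [17] and Scott and Wand [16]. McDonald [13] studied worst case rates in growing dimension, and Biroli and Mézard [3] studied pointwise behaviour for exponentially large samples. A standard response is to let the smoothing vary, either with the observation [1,6] or with the estimation point [12]. Terrell and Scott [18] found that nearest neighbour estimators become more competitive as the dimension rises. Locally varying full matrices have been explored numerically by Sain [15] and by Zhang and Deng [20]. This work leaves open how much of the curse local smoothing can remove, and whether scale or orientation is responsible for any gain.

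We answer both questions for relative mean integrated squared error. The table gives the smallest sample size at which a normal kernel estimator, with one matrix per observation, can reach a fixed relative error for *some* square integrable density.

| Bandwidth matrices | Parameters per matrix | Sample size as $d\to\infty$ |
|---|---|---|
| scalar | $1$ | $\{\Theta(d)\}^{d/2}$ |
| diagonal | $d$ | $e^{\Theta(d)}$ |
| block diagonal, blocks of size $b$ | $d(b+1)/2$ | $e^{\Theta\{(d/b)\log(2b)\}}$ |
| full | $d(d+1)/2$ | $\Theta(\sqrt d)$ |

The lower bounds are distribution-free, in the spirit of the univariate $L_1$ bound of Devroye and Penrod [9]. They are explicit in $n$ and $d$, and they hold even when all $n$ matrices are chosen jointly to minimize the true error. The constraints refer to a coordinate system that does not depend on the sample. We know of no earlier bounds of this kind for variable bandwidths in growing dimension.

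The scalar, diagonal and full orders are attained at the standard normal density, although this target has no preferred direction. For full matrices we also give an explicit affine equivariant selector whose relative integrated squared error vanishes at every normal density, provided that $d\to\infty$ and $n/d^2\to\infty$.

Section 2 sets out the framework and proves a geometric lemma. Lower bounds for scalar bandwidths are given in Section 3, and for diagonal, block diagonal and full matrices in Section 4. Section 5 constructs bandwidth matrices that attain them. Section 6 discusses the scope of the results.

## 2. Variable bandwidth matrices

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$, and $R(g)=\|g\|^2$. The only standing assumption is that $R(f)<\infty$. Euclidean length is denoted by $|x|$.

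For a kernel $K$ and a positive definite matrix $\mathbf H$, put $K_{\mathbf H}(x)=(\det\mathbf H)^{-1/2}K(\mathbf H^{-1/2}x)$. The *sample point estimator* is

$$\hat f(x)=n^{-1}\sum_{i=1}^n K_{\mathbf H_i}(x-X_i).$$

Except in Section 3, $K$ is the standard normal density $\phi$, so that $\phi_{\mathbf H}$ is the $N(0,\mathbf H)$ density. We shall use the identities

$$\langle\phi_{\mathbf H}(\cdot-y),\phi_{\mathbf H'}(\cdot-y')\rangle=\phi_{\mathbf H+\mathbf H'}(y-y'),\qquad R(\phi_{\mathbf H})=(4\pi)^{-d/2}(\det\mathbf H)^{-1/2}.\tag{1}$$

Let $\mathcal S$ be the class of positive multiples of $\mathbf I_d$. For a divisor $b$ of $d$, let $\mathcal B_b$ be the class of positive definite block diagonal matrices with $d/b$ blocks of size $b$. Then $\mathcal D=\mathcal B_1$ consists of the diagonal matrices and $\mathcal F=\mathcal B_d$ of the full ones. We assess a class $\mathcal H$ by

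$$\mathcal E_n(f,\mathcal H)=\frac1{R(f)}\,\mathbb E\inf_{\mathbf H_1,\dots,\mathbf H_n\in\mathcal H}\|\hat f-f\|^2 .$$

The infimum lies inside the expectation, so a lower bound for $\mathcal E_n$ applies to every selector. The value $1$ is the relative error of the zero function. For $0<\varepsilon<1$, let $N_\varepsilon(\mathcal H)$ be the least $n$ such that $\mathcal E_n(f,\mathcal H)\le\varepsilon$ for some $f$.

Relative error is unchanged by an invertible linear map of the data. In proving lower bounds we may therefore rescale so that $R(f)=1$. For the same reason, a bound valid for all $f$ carries over from $\mathcal H$ to $\{\mathbf A\mathbf H\mathbf A^T:\mathbf H\in\mathcal H\}$. The invertible matrix $\mathbf A$ may depend on $f$, on $n$, or on an independent pilot sample.

Our upper bounds for $\mathcal E_n$ use rules in which $\mathbf H_i$ depends only on $X_i$ and on independent randomization. If $g=\mathbb E\hat f$, then

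$$R(f)\,\mathcal E_n(f,\mathcal H)\le\mathbb E\|\hat f-f\|^2\le\|g-f\|^2+n^{-1}\mathbb E R(\phi_{\mathbf H_1}).\tag{2}$$

A rule may *discard* an observation, replacing its kernel by zero. This does not alter the infimum, because $\|\phi_{t\mathbf I_d}\|\to0$ as $t\to\infty$.

Denote the normalized kernel centred at $y$ by

$$g_{y,\mathbf H}=\phi_{\mathbf H}(\cdot-y)/\|\phi_{\mathbf H}\|.$$

The following lemma bounds the overlap of two such kernels by a product in which each factor involves only one of the two matrices. For $z\in\mathbb R^d$ with blocks $z_1,\dots,z_{d/b}\in\mathbb R^b$, let

$$\Psi(z)=\prod_{l=1}^{d/b}\left(1+|z_l|^2/4\right)^{-1/4}.$$

**Lemma 1.** *If $\mathbf H,\mathbf H'\in\mathcal B_b$ and $u=y'-y$, then*

$$\langle g_{y,\mathbf H},g_{y',\mathbf H'}\rangle\le\Psi(\mathbf H^{-1/2}u)\,\Psi(\mathbf H'^{-1/2}u).$$

**Proof.** Both sides factorize over blocks, so assume that there is one block. Both sides are then invariant under linear changes of coordinates. Hence we may take $\mathbf H=\operatorname{diag}(a_k)$ and $\mathbf H'=\operatorname{diag}(1-a_k)$, with $0<a_k<1$. By (1),

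$$\langle g_{y,\mathbf H},g_{y',\mathbf H'}\rangle^4=e^{-2|u|^2}\prod_k4a_k(1-a_k).$$

Let $\alpha=\min(\frac12,\min_ka_k)$ and $\alpha'=\min(\frac12,\min_k(1-a_k))$. Every factor in the product is at most one. If $\alpha$ and $\alpha'$ are both below $\frac12$, they arise from different indices. In all cases, therefore, the product is at most $4\alpha(1-\alpha)\cdot4\alpha'(1-\alpha')$. Since $u^T\mathbf H^{-1}u\le|u|^2/\alpha$,

$$4\alpha(1-\alpha)\left(1+u^T\mathbf H^{-1}u/4\right)\le1+|u|^2\le e^{|u|^2}.$$

The same holds for $\alpha'$ and $\mathbf H'$. Multiplying the two inequalities gives the result. □

## 3. Lower bounds for scalar bandwidths

In this section $K$ is any square integrable probability density that is a nonincreasing function of $|x|$, and $K_h=h^{-d}K(\cdot/h)$. Alongside $\hat f$ we consider the *balloon estimator*

$$\check f(x)=n^{-1}\sum_{i=1}^nK_{h(x)}(x-X_i),$$

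where $h(x)>0$ is any measurable function of $x$ and the sample, and may depend on $f$.

**Theorem 1.** *For every such kernel, all $n,d\ge1$ and every square integrable density $f$, both $\mathcal E_n(f,\mathcal S)$ and $\mathbb E\|\check f-f\|^2/R(f)$ are at least*

$$1-7\exp\left(-d\,n^{-2/d}/40\right).$$

**Remark 1.** A relative error of at most $\varepsilon<1$ thus requires

$$n\ge\left[\frac{d}{40\log\{7/(1-\varepsilon)\}}\right]^{d/2}.$$

If $n^{2/d}=o(d)$, these estimators are asymptotically no better than the zero function, uniformly in $f$.

**Remark 2.** The theorem covers the estimators of Breiman et al. [6] and Abramson [1], with any pilot estimate. Taking $K$ uniform on the unit ball shows that it also covers the $k$-nearest neighbour estimator [12], even if the best $k$ is supplied at each $x$.

We need two lemmas. The first is a consequence of Beckner's inequality. Closely related calculations underlie the Rényi entropy power inequalities in [4,14].

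**Lemma 2.** *If $g\in L_1\cap L_2$ and $0<\delta\le\frac14$, then*

$$\|K*g\|\le(4\delta/e)^{\delta d/2}\,\{R(K)\|g\|_1^2\}^{\delta}\,\|g\|^{1-2\delta}.$$

**Proof.** Write $\tilde g(t)=\int e^{-2\pi it^Tx}g(x)\,dx$ and $\beta(s)=s\log s-(1-s)\log(1-s)$. The sharp Hausdorff–Young inequality [2] states that

$$\|\tilde g\|_{1/s}\le e^{d\beta(s)/2}\|g\|_{1/(1-s)},\qquad0<s\le\tfrac12 .$$

By interpolation, $\|g\|_{1/(1-s)}\le\|g\|_1^{1-2s}R(g)^s$. Plancherel's identity and Hölder's inequality now give

$$\|K*g\|\le\|\tilde K\|_{1/\delta}\|\tilde g\|_{1/(1/2-\delta)}\le e^{d\gamma(\delta)/2}R(K)^\delta\|g\|_1^{2\delta}\|g\|^{1-2\delta},$$

where $\gamma(\delta)=\beta(\delta)+\beta(\frac12-\delta)$. We have $\gamma(0+)=0$ and, for $\delta\le\frac14$,

$$\gamma'(\delta)=\log\frac{4\delta(1-\delta)}{1-4\delta^2}\le\log(4\delta).$$

Hence $\gamma(\delta)\le\delta\log(4\delta/e)$. □

The second lemma is a maximal inequality in which each bandwidth is charged for its variance. Its proof uses the device, familiar from Bourgain [5], of controlling a supremum over dilations through the derivative of a Fourier multiplier.

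**Lemma 3.** *Suppose that $R(f)=1$ and $\nu\ge1$. Put $\lambda_\nu=d\nu^{-2/d}/8$ and*

$$G_\nu(x)=\sup_{h>0}\left\{(K_h*f)(x)-\frac{R(K_h)}{4\nu}\right\}_+ .$$

*Then $\|G_\nu\|^2\le4e^{-\lambda_\nu}/\lambda_\nu$.*

**Proof.** Let $z=z(h)=R(K_h)/\nu$, which is proportional to $h^{-d}$, and let $F_h=(K_h*f-z/4)_+$. Then $F_h\le K_h*(f-z/4)_+$. Since $(f-z/4)_+\le\min(f,f^2/z)$, this function has $L_2$ norm at most $1$ and $L_1$ norm at most $\min(1,1/z)$.

Apply Lemma 2 to $K_h$ with $\delta=\nu^{-2/d}/4$. Then $\delta d/2=\lambda_\nu$ and $(4\delta/e)^{\delta d/2}=\nu^{-\delta}e^{-\lambda_\nu}$, so

$$\|F_h\|\le e^{-\lambda_\nu}\min(z,1/z)^\delta.\tag{3}$$

Each one-dimensional projection of $K$ is symmetric and unimodal, and hence is a mixture of centred uniform distributions. For fixed $t$ it follows that $\tilde K(ht)$ is an average of functions $\sin(hv)/(hv)$. Consequently $|h\,\partial_h\tilde K(ht)|\le2$. The map $h\mapsto K_h*f$ into $L_2$ is therefore continuously differentiable, and its derivative $D_h$ satisfies $\|D_h\|\le2/h$.

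Also $(K_h*f)(x)$ is continuous in $h$ for every $x$. By Fubini's theorem it is, for almost every $x$, locally absolutely continuous with derivative $D_h(x)$. Because $z$ decreases in $h$, we have $-\partial_hF_h^2\le2F_h|D_h|$. Moreover $F_h\le R(K_h)^{1/2}\to0$ as $h\to\infty$. Thus

$$G_\nu(x)^2\le2\int_0^\infty F_h(x)|D_h(x)|\,dh .$$

Integrating over $x$ and using (3) gives

$$\|G_\nu\|^2\le4\int_0^\infty\|F_h\|\frac{dh}h\le\frac{4e^{-\lambda_\nu}}d\int_0^\infty\min(z,1/z)^\delta\frac{dz}z=\frac{8e^{-\lambda_\nu}}{\delta d}=\frac{4e^{-\lambda_\nu}}{\lambda_\nu}.\qquad\square$$

**Proof of Theorem 1.** Take $R(f)=1$ and write $\lambda=\lambda_n$. The asserted bound is $1-7e^{-\lambda/5}$. It is trivial for $\lambda<1$, so assume that $\lambda\ge1$.

For the sample point estimator, nonnegativity of $K$ gives $\|\hat f\|^2\ge n^{-2}\sum_iR(K_{h_i})$. Hence, whatever the bandwidths,

$$\langle\hat f,f\rangle=n^{-1}\sum_i(K_{h_i}*f)(X_i)\le n^{-1}\sum_iG_n(X_i)+\tfrac14\|\hat f\|^2 .$$

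It follows that $\|\hat f-f\|^2\ge1-2n^{-1}\sum_iG_n(X_i)$. Since $\mathbb EG_n(X_1)\le\|G_n\|$, Lemma 3 yields $\mathcal E_n(f,\mathcal S)\ge1-4e^{-\lambda/2}$, which suffices.

For the balloon estimator, let $P$ and $P_n$ be the true and empirical distributions. Fix $x$, and let $B$ range over the closed balls centred at $x$. As $K$ is a mixture of uniform densities on centred balls, almost surely

$$\check f(x)\le\sup_BP_n(B)/\operatorname{vol}(B).$$

For $L\ge1$, let $A_x$ be the event that $P_n(B)\le LP(B)$ for all $B$. By Daniels' theorem [7], the empirical distribution function $U_n$ of a uniform sample satisfies $\Pr\{\sup_{0<t\le1}U_n(t)/t>L\}\le1/L$. Applying this to the probability integral transforms of the $|X_i-x|$ gives $\Pr(A_x)\ge1-1/L$.

On $A_x$, every ball that contains an observation has $P(B)\ge1/(Ln)$, and so

$$P_n(B)\le\frac{4L}3\left\{P(B)-\frac1{4Ln}\right\}.$$

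The uniform density on $B$ has $R$ equal to $1/\operatorname{vol}(B)$. Therefore $\check f(x)\le(4L/3)G_{Ln}(x)$ on $A_x$, where $G_{Ln}$ is now formed with the uniform kernel on the unit ball. Consequently

$$\{\check f(x)-f(x)\}^2\ge1_{A_x}f(x)^2-(8L/3)f(x)G_{Ln}(x),$$

and

$$\mathbb E\|\check f-f\|^2\ge1-L^{-1}-(8L/3)\|G_{Ln}\|.$$

Choose $L=e^{\lambda/4}$. Since $\lambda\le d/8$, we have $\lambda_{Ln}=\lambda e^{-\lambda/(2d)}\ge0.9\lambda$. By Lemma 3 the last term is at most $6e^{-\lambda/5}$, while $L^{-1}\le e^{-\lambda/5}$. □

## 4. Lower bounds for diagonal, block diagonal and full matrices

We return to the normal kernel. Put

$$\Lambda_b=\max\left\{(3b)^{1/56},\ \sqrt b/5\right\}.$$

**Theorem 2.** *For all $n,d\ge1$, every divisor $b$ of $d$ and every square integrable density $f$,*

$$\mathcal E_n(f,\mathcal B_b)\ge1-n\,\Lambda_b^{-d/b}.$$

**Remark 1.** In particular $N_\varepsilon(\mathcal D)\ge(1-\varepsilon)3^{d/56}$ and $N_\varepsilon(\mathcal F)\ge(1-\varepsilon)\sqrt d/5$. A sample size polynomial in $d$ is possible only if the number of blocks stays bounded.

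**Remark 2.** The proof does not use the equal weights $n^{-1}$. The bound therefore remains true when the kernels are given arbitrary nonnegative weights, chosen with knowledge of the data and of $f$.

**Proof of Theorem 2.** Take $R(f)=1$ and define

$$\rho(y)=\sup_{\mathbf H\in\mathcal B_b}\langle g_{y,\mathbf H},f\rangle .$$

Write $\hat f=\sum_iw_i\,g_{X_i,\mathbf H_i}$ with $w_i\ge0$. The summands are nonnegative, so $\|\hat f\|^2\ge\sum_iw_i^2$. Hence

$$\|\hat f-f\|^2\ge1+\sum_i\{w_i^2-2w_i\rho(X_i)\}\ge1-\sum_i\rho(X_i)^2 .$$

It remains to show that $\mathbb E\rho(X_1)^2\le\Lambda_b^{-d/b}$. We linearize the supremum and square the resulting operator, as in the classical Kolmogorov–Seliverstov method.

By continuity, the supremum may be restricted to a countable dense set of matrices. By monotone convergence, it is then enough to bound $I=\mathbb Er(X_1)^2$, where

$$r(y)=\langle g_y,f\rangle,\qquad g_y=g_{y,\mathbf H(y)},$$

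and $\mathbf H(\cdot)$ is a measurable map into $\mathcal B_b$ with finitely many values. Note that $0<r\le1$. Since $f$ integrates to one, $r(y)\le\sup g_y=\{\pi^d\det\mathbf H(y)\}^{-1/4}$. Equivalently,

$$\{\det\mathbf H(y)\}^{1/2}\le\pi^{-d/2}r(y)^{-2}.\tag{4}$$

Let $X,X'$ be independent with density $f$, and put

$$Z=\mathbf H(X)^{-1/2}(X'-X),\qquad Z'=\mathbf H(X')^{-1/2}(X-X').$$

We have $I=\langle\mathbb E\{r(X)g_X\},f\rangle\le\|\mathbb E\{r(X)g_X\}\|$. Lemma 1, the Cauchy–Schwarz inequality and symmetry give

$$I^2\le\mathbb E\{r(X)r(X')\langle g_X,g_{X'}\rangle\}\le\mathbb E\{r(X)\Psi(Z)\,r(X')\Psi(Z')\}\le\mathbb E\{r(X)^2\Psi(Z)^2\}.\tag{5}$$

Fix $q\ge2$ with $q>b$. Integration in polar coordinates within each block shows that

$$\pi^{-d/2}\int\Psi^{2q}=J^{d/b},\qquad J=\frac{2^b\,\Gamma\{(q-b)/2\}}{\Gamma(q/2)}.$$

Since $\|f\|_1=\|f\|=1$, interpolation gives $\|f\|_{q/(q-1)}\le1$. By Hölder's inequality and (4),

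$$\mathbb E\{\Psi(Z)^2\mid X=y\}\le\left[\{\det\mathbf H(y)\}^{1/2}\int\Psi^{2q}\right]^{1/q}\le J^{d/(bq)}\,r(y)^{-2/q}.$$

Substituting in (5) and using Jensen's inequality, we obtain $I^2\le J^{d/(bq)}I^{1-1/q}$. Thus

$$I\le\left\{J^{1/(q+1)}\right\}^{d/b}.$$

Two choices of $q$ finish the proof. First take $q=28b-1$. Convexity of $\log\Gamma$ gives $(\log\Gamma)'(t)\ge\log(t-1)$ for $t>1$, so

$$\frac{\Gamma(q/2)}{\Gamma\{(q-b)/2\}}\ge\left(\frac{q-b}2-1\right)^{b/2}\ge(12b)^{b/2}.$$

Hence $J\le(3b)^{-b/2}$ and $J^{1/(q+1)}\le(3b)^{-1/56}$.

Next take $q=b+2$. From $\Gamma(b/2+1)\ge\{b/(2e)\}^{b/2}$ and $\log t\le t/e$,

$$J^{1/(q+1)}\le\left(\frac{8e}b\right)^{1/2}\left(\frac b{8e}\right)^{3/(2b+6)}\le\left(\frac{8e}b\right)^{1/2}e^{3/(16e^2)}<\frac5{\sqrt b}.\qquad\square$$

## 5. Bandwidth matrices attaining the bounds

We begin with normal targets. Let $\bar X$ and $\mathbf S$ be the sample mean and the sample covariance matrix with divisor $n$, and put

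$$a=\{2/(ed)\}^{2/d}.$$

**Theorem 3.** *Let the kernel be normal. In (i)–(iii) let $f=\phi$.*

*(i) For every $v>0$,*

$$\mathcal E_n(\phi,\mathcal S)\le v^2d(d+2)/16+v^{-d/2}/n .$$

*(ii) There are absolute constants $\theta<1$ and $C$ such that*

$$\mathcal E_n(\phi,\mathcal D)\le\theta^d+C^d/n .$$

*(iii) There is a sequence $\epsilon_d\to0$ such that, for $d\ge4$ and all $n$, the matrices $\mathbf H_i=a\mathbf I_d+X_iX_i^T$ give*

$$\mathcal E_n(\phi,\mathcal F)\le\mathbb E\|\hat f-\phi\|^2/R(\phi)\le\epsilon_d+2\sqrt d/n .$$

*(iv) Let $f$ be any nonsingular normal density, and take*

$$\hat{\mathbf H}_i=a\mathbf S+(X_i-\bar X)(X_i-\bar X)^T .$$

*If $d\to\infty$ and $n/d^2\to\infty$, then $\|\hat f-f\|^2/R(f)\to0$ in probability.*

**Remark 1.** Most observations lie near $|x|^2=d$, whereas most of $\int\phi^2$ comes from near $|x|^2=d/2$. The kernels in (iii) are needles aimed at the centre. They reinforce one another there and are nearly orthogonal elsewhere.

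**Remark 2.** Part (iii) extends to a mixture $f=\sum_{j=1}^k\pi_jf_j$ of known normal densities. Draw the component label of each observation from its conditional distribution, and apply (iii) in the standardized coordinates of that component. Since $R(f)\ge\sum_j\pi_j^2R(f_j)$, the bias and variance bounds in the proof below give

$$\mathcal E_n(f,\mathcal F)\le k\epsilon_d+\frac{2\sqrt d}{n\min_j\pi_j}.$$

**Proof of Theorem 3.** (i) This is the classical calculation. Use (2) with $\mathbf H_i=v\mathbf I_d$. By Plancherel's identity and $1-e^{-t}\le t$, the squared bias is at most $v^2R(\Delta\phi)/4=v^2d(d+2)R(\phi)/16$.

(ii) In this part $\phi_t$ denotes the univariate $N(0,t)$ density. For $v\in[0,\frac14]$ and $s>0$, set $v_0=v$, $v_1=\frac14$ and

$$\omega_0(y)=\phi_{1-v}(y)-s\phi_{1/2-v}(y-2),\qquad\omega_1(y)=s\phi_{1/4}(y-2),\qquad\omega=\omega_0+\omega_1 .$$

For small $s$, uniformly in $v$, the function $\omega_0$ is nonnegative and $\omega/\phi_1$ is bounded. With $\phi_0$ read as a point mass,

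$$\omega_0*\phi_{v_0}+\omega_1*\phi_{v_1}=\phi_1 .\tag{6}$$

Taking inner products with $\phi_1$ shows that $\tau=(\omega_0\phi_{1+v_0}+\omega_1\phi_{1+v_1})/R(\phi_1)$ is a probability density. Let $\theta(s,v)=\int\tau\,\omega/\phi_1$. Expanding at $v=0$ gives

$$\theta(s,0)=1+s\,\frac{\phi_{5/4}(2)-\phi_{3/2}(2)}{R(\phi_1)}+O(s^2).$$

The coefficient of $s$ is negative, because $\phi_t(2)$ increases for $t<4$. By dominated convergence $\theta(s,v)$ is continuous in $v$. We can therefore fix $s,v>0$ with $\theta=\theta(s,v)<1$.

For $y\in\mathbb R^d$ put $\ell(y)=\prod_k\omega(y_k)/\phi_1(y_k)$. Given $X_i=y$, keep the observation with probability $\min\{1,\ell(y)\}$ and otherwise discard it. If it is kept, draw independent labels $j_1,\dots,j_d\in\{0,1\}$ with probabilities $\omega_{j_k}(y_k)/\omega(y_k)$, and use $\mathbf H_i=\operatorname{diag}(v_{j_1},\dots,v_{j_d})$. The mean of the estimator is

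$$g(x)=\sum_{j\in\{0,1\}^d}\int\min\{1,1/\ell(y)\}\prod_k\omega_{j_k}(y_k)\,\phi_{v_{j_k}}(x_k-y_k)\,dy .$$

Without the minimum this would equal $\phi(x)$, by (6). Thus $0\le g\le\phi$. Since $1-\min(1,1/\ell)\le\ell$,

$$\|\phi-g\|^2\le\langle\phi-g,\phi\rangle\le R(\phi)\int\ell(y)\prod_k\tau(y_k)\,dy=\theta^dR(\phi).$$

Every kernel used has $R(\phi_{\mathbf H_i})\le v^{-d/2}R(\phi)$, so (2) gives the result with $C=v^{-1/2}$.

(iii) Write $k_z=\phi_{a\mathbf I_d+zz^T}(\cdot-z)$. Let $\mathbf Q$ be the $2\times2$ Gram matrix of $z,z'$, and let $w=(1,-1)^T$. From (1) and $a^{-d/2}=ed/2$,

$$\frac{R(k_z)}{R(\phi)}=\frac{ed}2\left(1+\frac{|z|^2}a\right)^{-1/2},\tag{7}$$

$$\frac{\langle k_z,\phi\rangle}{R(\phi)}=\left(\frac{1+a}2\right)^{-d/2}\left(1+\frac{|z|^2}{1+a}\right)^{-1/2}\exp\left\{-\frac{|z|^2}{2(1+a+|z|^2)}\right\},\tag{8}$$

$$\frac{\langle k_z,k_{z'}\rangle}{R(\phi)}=\frac{ed}2\det\left(\mathbf I_2+\frac{\mathbf Q}{2a}\right)^{-1/2}\exp\left\{-\tfrac12w^T\mathbf Q(2a\mathbf I_2+\mathbf Q)^{-1}w\right\}.\tag{9}$$

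Now $a\le1$, $a\to1$ and $d(\log a)^2\to0$. Hence

$$\left(\frac{1+a}2\right)^{-d/2}=\left(\frac{ed}2\right)^{1/2}\cosh\left(\tfrac12\log a\right)^{-d/2}\sim\left(\frac{ed}2\right)^{1/2}.$$

It follows that (8) and (9) both tend to one whenever $\mathbf Q/d\to\mathbf I_2$. Furthermore (7), (8) and (9) are bounded respectively by

$$\frac{ed}{2|z|},\qquad\frac{(ed)^{1/2}}{|z|},\qquad\frac{ed}{(\det\mathbf Q)^{1/2}}.\tag{10}$$

Take $z=X_1$ and $z'=X_2$. Then $\mathbf Q/d\to\mathbf I_2$ in probability, and for $d\ge4$

$$\mathbb E|X_1|^{-2}=\frac1{d-2},\qquad\mathbb E(\det\mathbf Q)^{-1}=\frac1{(d-2)(d-3)}.\tag{11}$$

The second identity holds because $\det\mathbf Q$ is a product of independent $\chi^2_d$ and $\chi^2_{d-1}$ variables. So (8) and (9) have bounded second moments, and their means tend to one. With $g=\mathbb Ek_{X_1}$ we conclude that

$$\epsilon_d=\frac{\|g-\phi\|^2}{R(\phi)}=\frac{\mathbb E\langle k_{X_1},k_{X_2}\rangle-2\,\mathbb E\langle k_{X_1},\phi\rangle}{R(\phi)}+1\to0 .$$

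The mean of (7) is at most $ed/(2\sqrt{d-2})\le2\sqrt d$. Now apply (2).

(iv) By affine equivariance we may take $f=\phi$. Moment calculations give

$$|\bar X|^2=O_p(d/n),\qquad\operatorname{tr}(\mathbf S-\mathbf I_d)=O_p\{(d/n)^{1/2}\},\qquad\operatorname{tr}\{(\mathbf S-\mathbf I_d)^2\}=O_p(d^2/n).$$

Hence $\mathbf S-\mathbf I_d\to0$ in operator norm, and both $\det\mathbf S$ and $\det\{(\mathbf S+\mathbf I_d)/2\}$ tend to one, all in probability. By (1),

$$\|\phi_{\mathbf S}(\cdot-\bar X)-\phi\|^2/R(\phi)\to0\quad\text{in probability}.$$

Put $Z_i=\mathbf S^{-1/2}(X_i-\bar X)$ and $f^*=n^{-1}\sum_ik_{Z_i}$. A change of variables gives

$$\|\hat f-\phi_{\mathbf S}(\cdot-\bar X)\|^2=(\det\mathbf S)^{-1/2}\|f^*-\phi\|^2 .$$

Let $A$ be the event that all eigenvalues of $\mathbf S$ are at most $2$, so that $\Pr(A)\to1$. By exchangeability,

$$\mathbb E1_A\|f^*-\phi\|^2=\frac1n\mathbb E1_AR(k_{Z_1})+\frac{n-1}n\mathbb E1_A\langle k_{Z_1},k_{Z_2}\rangle-2\,\mathbb E1_A\langle k_{Z_1},\phi\rangle+\Pr(A)R(\phi).$$

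The Gram matrix $\mathbf Q_0$ of $X_1-\bar X$ and $X_2-\bar X$ is Wishart with $d$ degrees of freedom and a scale matrix tending to $\mathbf I_2$. The Gram matrix $\mathbf Q$ of $Z_1,Z_2$ therefore satisfies $\mathbf Q/d\to\mathbf I_2$ in probability. On $A$ the matrix $\mathbf Q-\mathbf Q_0/2$ is nonnegative definite, so the moments in (11), restricted to $A$, keep their order.

Using (10) as in part (iii), the last display divided by $R(\phi)$ tends to $0+1-2+1=0$. The triangle inequality completes the proof. □

For intermediate block sizes we use the same needles within each block, and choose a target to suit them.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For every $d$ and every divisor $b$ of $d$ there is a square integrable density $f$ such that, for the normal kernel and all $n$,*

$$\mathcal E_n(f,\mathcal B_b)\le Ce^{-cd}+(C\sqrt b)^{d/b}/n .$$

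**Proof.** Let $b_0\ge40$ be an absolute constant, specified below. For $b<b_0$ the claim follows from Theorem 3(ii) after enlarging $C$, because $\mathcal D\subset\mathcal B_b$. Assume that $b\ge b_0$ and put $m=d/b$.

For $y$ with blocks $y_1,\dots,y_m$, let $\mathbf H(y)$ have blocks $\frac12\mathbf I_b+y_ly_l^T$. Let $Y$ have density $\phi$, and put

$$g=\mathbb E\phi_{\mathbf H(Y)}(\cdot-Y),\qquad V=\mathbb ER(\phi_{\mathbf H(Y)}).$$

The kernel in block $l$ is the density of $Wy_l+\xi$, where $W\sim N(1,1)$ and $\xi\sim N(0,\frac12\mathbf I_b)$ are independent. So $g$ is a product of $m$ copies of $g_b=\mathbb E\phi_{(1/2+W^2)\mathbf I_b}$. If $W'$ is an independent copy of $W$, then

$$R(g_b)=\mathbb E\{2\pi(1+W^2+W'^2)\}^{-b/2}\ge(2\pi)^{-b/2}e^{-1/2}\Pr(W^2+W'^2\le1/b)\ge(2\pi)^{-b/2}c_0/b$$

for an absolute constant $c_0>0$. Each block contributes to $V$ a factor

$$(2\pi)^{-b/2}\,\mathbb E(1+2|Y_l|^2)^{-1/2}\le(2\pi)^{-b/2}\{2(b-2)\}^{-1/2}\le(2\pi)^{-b/2}b^{-1/2}.$$

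Thus

$$V\le(\sqrt b/c_0)^mR(g).\tag{12}$$

As $g$ is a convolution of $\phi_{\mathbf I_d/2}$ with a probability distribution,

$$\left(\int g^{3/2}\right)^2\le\left(\int\phi_{\mathbf I_d/2}^{3/2}\right)^2=(2\pi)^{-d/2}(8/9)^{d/2}.$$

The right-hand side also exceeds $R(\phi)$. Choose $b_0$ so that $b(8/9)^{b/2}/c_0\le e^{-b/20}$ for all $b\ge b_0$, which is possible because $\frac12\log\frac98>\frac1{20}$. With $\eta=e^{-d/80}$ we then have

$$R(\phi)\le\eta^4R(g),\qquad\int g^{3/2}\le\eta^2R(g)^{1/2}.$$

Let $B=\{x:g(x)>R(g)\}$ and $p=\int_Bg$. The second inequality gives $p\le\eta^2$ and $\int_{B^c}g^2\le\eta^2R(g)$. Take as target the density

$$f=(1-p)\phi+g1_B .$$

It satisfies $R(f)\ge(1-\eta^2)R(g)\ge R(g)/2$.

Given $X_i$, draw its component label from the conditional distribution. Use $\mathbf H(X_i)$ if the label is that of $\phi$, and otherwise discard the observation. The estimator has mean $(1-p)g$, and

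$$\|(1-p)g-f\|\le p\|g\|+\|g1_{B^c}\|+\|\phi\|\le3\eta\|g\|.$$

By (2) and (12), $\mathcal E_n(f,\mathcal B_b)\le18\eta^2+2(\sqrt b/c_0)^m/n$. □

Theorems 1–4 together give the table of Section 1.

**Corollary 1.** *Let the kernel be normal and fix $0<\varepsilon<1$. For all sufficiently large $d$, with constants depending only on $\varepsilon$,*

$$N_\varepsilon(\mathcal S)^{2/d}\asymp d,\qquad\log N_\varepsilon(\mathcal D)\asymp d,\qquad N_\varepsilon(\mathcal F)\asymp\sqrt d .$$

*These three relations also hold when the target is required to be $\phi$. Moreover $\log N_\varepsilon(\mathcal B_b)\asymp(d/b)\log(2b)$, uniformly over the divisors $b$ of $d$.*

## 6. Discussion

Once the bandwidth varies with the observation, the three usual parameterizations have very different limits in high dimension. Local scale alone leaves a superexponential requirement at every square integrable density. Separate scales along fixed axes can reduce it to an exponential one, and no further. Free orientation can reduce it to order $\sqrt d$. For variable bandwidths and integrated squared error, then, the potential gain from the extra parameters considered in [10] grows rapidly with $d$.

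The positive results concern favourable densities and do not conflict with minimax lower bounds over smoothness classes. Apart from Theorem 3(iv), the rules use knowledge of the target, as the lower bounds permit. Learning good local matrices for a general target is a separate problem, and Devroye and Lugosi [8] showed that a univariate $L_1$ version of it has no universal solution.

The choice of loss also matters. Under the mean of the estimator in Theorem 3(iii), $|x|^2/d$ converges in distribution to $1+W^2$ with $W\sim N(1,1)$, whereas under $\phi$ it converges to $1$. That estimator is accurate on the region that determines $\int f^2$, but it is not consistent in total variation.

Three questions remain open. Our constants are too crude to decide between parameterizations in three or four dimensions. The exact exponential rate for diagonal matrices has not been determined. Finally, the constrained lower bounds do not cover a common shape matrix or set of axes selected from the same sample, and it would be useful to know whether Theorem 1 extends to that case.
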